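\documentclass[10pt, journal, twocolumn, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\vs{\vspace{.3cm}}
\def\D{\mathcal{D}}
\def\J{\mathcal{J}}
\def\F{\mathbb{F}_2}

\title{Short Proofs of Two Theorems on the Secret-Bit Fraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two honest parties and an eavesdropper share a distribution $P_{ABE}$
on finite alphabets. Its maximal extractable secret-bit fraction
$\Lambda[P_{ABE}]$ measures how close local filtering can bring one
sample to a secret bit. Jones and Masanes proved that
$\Lambda[P_{ABE}]>1/2$ implies a positive secret key rate, and that
$\Lambda=1/(1+\sqrt{\omega})$ when the eavesdropper is decoupled,
where $\omega$ is the least cross ratio of $P_{AB}$. We give
elementary, self-contained proofs of both theorems at full strength.
The first is proved with a repetition code and one random binary
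matrix, without appeal to a coding theorem. The second, whose original
proof fills two appendices, follows by summing a family of quadratic
inequalities and comparing an arithmetic with a geometric mean.
\end{abstract}

\section{Introduction}

Perfectly secret communication uses up shared key \cite{Shannon}, so
it matters where such key can be found. The work of Wyner
\cite{Wyner} and of Csisz\'ar and K\"orner \cite{CK} showed that noise
can supply secrecy. In the model of Maurer \cite{Maurer} and of
Ahlswede and Csisz\'ar \cite{AC}, Alice, Bob and an eavesdropper, Eve,
receive independent samples of a known distribution $P_{ABE}$. Alice
and Bob then try to agree on a key by talking in public. When they can
do so at a positive rate, the distribution is called distillable.

\vs Jones and Masanes \cite{JM} approached this problem through a
single sample. Alice and Bob each turn their letter into a bit by a
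local operation which is allowed to fail. One then asks what
proportion of the surviving distribution is a perfect secret bit. The
supremum of this proportion is the maximal extractable secret-bit
fraction (MESBF), written $\Lambda[P_{ABE}]$. Masanes and Winter
\cite{MW} later built a criterion for non-distillability on it, with a
view to finding bound information. The existence of bipartite bound
information has recently been shown by other means \cite{PGR}.

\vs We reprove the two principal theorems of \cite{JM}, both of which
concern finite alphabets. (a) If $\Lambda[P_{ABE}]>\frac12$ then
$P_{ABE}$ is distillable \cite[Theorem 2]{JM}. The original proof
passes to a worst-case eavesdropper, postselects on alternating
strings, estimates two conditional entropies and then invokes the
coding theorem of \cite{CK}. We construct the key directly and bound
the probabilities of three bad events. (b) If Eve is decoupled then
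$\Lambda$ is an explicit function of the least cross ratio of $P_{AB}$
\cite[Theorem 4]{JM}. The original proof embeds each local operation
in a larger space, factors it into elementary matrices, follows the
cross ratio through each kind of factor, and relies on a separate
optimization over reversible operations. We treat all operations at
once in a few lines. This is the larger of the two simplifications.

\vs The tools are classical, and they are credited after each theorem.
What is offered here is the short route from them to (a) and (b).
Neither proof uses any cited result.

\vs Section \ref{defs} fixes the definitions. Section \ref{suff}
states (a), explains its proof and relates it to earlier work. Section
\ref{priv} proves (b). The Appendix contains the protocol for (a) and
its analysis.

\section{Definitions and basic results}\label{defs}

All alphabets are finite, and $P_{ABE}$ is normalized. Alice and Bob
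have private randomness and an authenticated channel which Eve can
read. A nonzero array $Q(a,b,e)\geq0$ with $a,b\in\{0,1\}$ is called a
binary distribution. Its total mass $|Q|$ need not be one.

\vs{\it Definition 1 [Secret-bit fraction].} For binary $Q$, let
$\lambda[Q]$ be the largest $\tau\in[0,1]$ for which
\[
 Q(a,b,e)/|Q|=\tfrac{\tau}{2}\,\delta_{ab}R(e)+(1-\tau)T(a,b,e)
\]
with $R$ and $T$ probability distributions.

\vs{\it Lemma 1 (\cite{JM}).} Put $m(e)=\min_a Q(a,a,e)$. Then
\begin{equation}\label{sbf}
 \lambda[Q]=\frac{2\sum_e m(e)}{|Q|}.
\end{equation}

{\em Proof:} Given $\tau$ and $R$, a suitable $T$ exists exactly when
$\tau|Q|R(e)\leq 2m(e)$ for every $e$. Summing over $e$ bounds $\tau$
by the right side of (\ref{sbf}). If that bound is nonzero, it is
attained with $R$ proportional to $m$. \hfill$\blacksquare$

\vs A filtration is a nonnegative matrix with rows $0,1$ and column
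sums at most one. Applying $\D$, Alice turns the letter $a$ into the
bit $a'$ with probability $\D(a',a)$, and fails with the remaining
probability. If Bob applies $\J$, the outcomes in which neither fails
have probabilities
\begin{equation}\label{filt}
 Q(a',b',e)=\sum_{a,b}\D(a',a)\J(b',b)P_{ABE}(a,b,e).
\end{equation}

{\it Definition 2 [MESBF].} $\Lambda[P_{ABE}]$ is the supremum of
$\lambda[Q]$ over all nonzero $Q$ of the form (\ref{filt}).

\vs Rescaling $\D$ or $\J$ does not change $\lambda[Q]$, so the bound
on column sums can be ignored in computing $\Lambda$. As noted in
\cite{JM}, allowing public discussion gives the same supremum. Indeed,
for each fixed transcript a protocol acts as a pair of filtrations.
Since Eve sees the transcript, the numerator and denominator of
(\ref{sbf}) are both sums over transcripts, and a ratio of such sums
is at most the supremum of the termwise ratios.

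\vs{\it Definition 3 [Distillability].} Eve's view $V$ consists of her
samples and all public messages. A protocol yields a $k$-bit key with
defect $\delta$ if, conditioned on some event of probability at least
$1-\delta$, the outputs of Alice and Bob are equal, uniform on $\F^k$
and independent of $V$. (The event may involve auxiliary random
variables.) We say that $P_{ABE}$ is distillable at rate $r>0$ if,
from $\ell$ samples, such a key can be obtained with $k/\ell\to r$ and
with $\delta$ exponentially small in $\ell$.

\vs This implies the usual requirements on a key, including strong
secrecy. The outputs differ with probability at most $\delta$.
Conditioning on whether the event occurs shows that Alice's output
$\kappa$ has $H(\kappa|V)\geq k-k\delta$, and $k\delta\to0$.

\section{Distillability above one half}\label{suff}

Two numbers describe all that we need to know about a pair of
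filtrations. With $Q$ as in (\ref{filt}), not renormalized, put
\[
 s=2\sum_e m(e),\qquad
 \epsilon=\sum_e\big[Q(0,1,e)+Q(1,0,e)\big].
\]
Thus a sample gives a secret bit with probability $s$, and two unequal
bits with probability $\epsilon$.

\vs{\it Theorem 1 (\cite[Theorem 2]{JM}, with a rate).} If
$\Lambda[P_{ABE}]>\frac12$ then $P_{ABE}$ is distillable. More
precisely, there are then filtrations with $s>0$ and an integer
$N\geq2$ such that
\begin{equation}\label{N}
 8N\epsilon^{N-1}\leq s^N,
\end{equation}
and any such choice gives key at rate $s^N/(5N)$.

\vs The proof is in the Appendix, and its idea is as follows. The
hypothesis gives $\epsilon<s$. Alice sends each bit of a random string
$N$ times, using her filtered samples as one-time pads. If Bob's $N$
readings conflict, she simply reveals the bit. A bit is now hidden
from Eve with probability $s^N$, and wrong for Bob with the far
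smaller probability $\epsilon^N$. Random parities of the string finish
the task: some are published to correct Bob, and the others are the
key. Since no position is discarded, there is no postselected
distribution to compute.

\vs The repetition step is Maurer's \cite{Maurer}; see also
\cite[Appendix C]{GW}. Correcting a correlated string from its
parities goes back to Wyner \cite{Wyner74}. Secrecy from the rank of a
submatrix is the idea of Ozarow and Wyner \cite{OW}, and is closely
related to privacy amplification \cite{BBR}. The closest earlier
result is due to Holenstein \cite{Hol}, whose threshold for key
agreement reads $\epsilon<s$ in our notation. As acknowledged in
\cite{JM}, it implies their distillability condition. Holenstein and
Renner \cite{HR} found the one-way key rate for partially secret bits
of this kind. Gohari, G\"unl\"u and Kramer \cite{GGK} give a more
general criterion for positive rate, proved by comparing error
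exponents in hypothesis testing.

\section{The MESBF when Eve is decoupled}\label{priv}

Suppose that $P_{ABE}=P_{AB}P_E$, and write $P=P_{AB}$. The least
cross ratio of $P$ is
\begin{equation}\label{omega}
 \omega=\min\frac{P(a_0,b_1)P(a_1,b_0)}{P(a_0,b_0)P(a_1,b_1)},
\end{equation}
the minimum being over all $a_0,a_1,b_0,b_1$ for which the denominator
is positive. Letters may be repeated, so $\omega\leq1$.

\vs{\it Theorem 2 (\cite[Theorem 4]{JM}).} If Eve is decoupled, then
\begin{equation}\label{main}
 \Lambda[P_{AB}]=\frac{1}{1+\sqrt{\omega}}.
\end{equation}

In \cite{JM} the right side is written as a maximum over all
quadruples, in which those with zero denominator contribute $\frac12$
or $0$. The two forms agree because $\omega\leq1$.

\vs{\em Proof:} Any filtrations give $Q(i,j,e)=Q_{ij}P_E(e)$, where
$Q_{ij}=\sum_{a,b}\D(i,a)\J(j,b)P(a,b)$. By Lemma 1,
$\lambda[Q]=2\mu/|Q|$ with $\mu=\min(Q_{00},Q_{11})$.

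Every quadruple, including those left out of (\ref{omega}), satisfies
\begin{equation}\label{quad}
 P(a_0,b_1)P(a_1,b_0)\geq\omega\,P(a_0,b_0)P(a_1,b_1).
\end{equation}
Multiply by $\D(0,a_0)\D(1,a_1)\J(0,b_0)\J(1,b_1)$ and sum over the
four letters. Both sides factor, and we obtain
\begin{equation}\label{mono}
 Q_{01}Q_{10}\geq\omega\,Q_{00}Q_{11}.
\end{equation}
The inequality of arithmetic and geometric means now gives
\[
 |Q|\geq2\mu+2\sqrt{Q_{01}Q_{10}}\geq2\mu\,(1+\sqrt\omega).
\]
Hence $\lambda[Q]\leq1/(1+\sqrt\omega)$.

For the converse, take a quadruple attaining (\ref{omega}) and put
$p_{ij}=P(a_i,b_j)$. For $t>0$ let the only nonzero entries of the
filtrations be, up to rescaling,
\begin{align*}
 \D(0,a_0)&=1, & \J(0,b_0)&=1/p_{00},\\
 \D(1,a_1)&=t, & \J(1,b_1)&=1/(t\,p_{11}).
\end{align*}
Then $Q_{00}=Q_{11}=1$, and
\[
 |Q|=2+\frac1t\,\frac{p_{01}}{p_{11}}+t\,\frac{p_{10}}{p_{00}}.
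\]
For all $u,v\geq0$ we have $\inf_{t>0}(u/t+tv)=2\sqrt{uv}$. So the
infimum of $|Q|$ is $2+2\sqrt\omega$, and the supremum of
$\lambda[Q]=2/|Q|$ is $1/(1+\sqrt\omega)$. \hfill$\blacksquare$

\vs{\it Corollary 1 (\cite[Corollary 2]{JM}).} If Eve is decoupled,
then $N$ independent copies have
$\Lambda[P_{AB}^N]=1/(1+\omega^{N/2})$.

\vs{\em Proof:} Multiplying (\ref{quad}) over the $N$ coordinates
shows that every cross ratio of $P^N$ is at least $\omega^N$. Equality
holds when an optimal quadruple is used in each coordinate.
\hfill$\blacksquare$

\vs Inequality (\ref{mono}) says that filtering cannot lower the least
cross ratio, and this fact is not new. For a positive matrix,
$-\ln\omega$ is the projective diameter studied by Birkhoff
\cite{Birkhoff}, and its monotonicity is part of that theory; see
\cite[Chapter 3]{Seneta}. In key agreement, Gohari, G\"unl\"u and
Kramer \cite{GGK} proposed and studied $-\log\sqrt\omega$ as a measure
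of correlation. Clearing denominators, as in (\ref{quad}), lets one
sum replace the matrix decomposition of \cite{JM}, and zero entries of
$P$ then need no separate treatment.

\section{Conclusion}

Each theorem rests on one inequality. When Eve is decoupled it is
(\ref{quad}), which survives filtering because filtering only takes
nonnegative combinations of its instances. For distillability it is
$\epsilon<s$, which repetition widens until random parities can
produce a key. We have not tried to optimize the resulting rate. The
formula of \cite{JM} for reversible filtrations is neither used nor
reproved here, and we give no formula for $\Lambda$ when Eve is
correlated with the honest parties.

\begin{thebibliography}{99}

\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Common randomness in
information theory and cryptography, Part I: Secret sharing,''
\emph{IEEE Trans. Inform. Theory}, vol. 39, pp. 1121--1132, 1993.

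\bibitem{BBR} C. H. Bennett, G. Brassard and J.-M. Robert, ``Privacy
amplification by public discussion,'' \emph{SIAM J. Comput.}, vol. 17,
pp. 210--229, 1988.

\bibitem{Birkhoff} G. Birkhoff, ``Extensions of Jentzsch's theorem,''
\emph{Trans. Amer. Math. Soc.}, vol. 85, pp. 219--227, 1957.

\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with
confidential messages,'' \emph{IEEE Trans. Inform. Theory}, vol. 24,
pp. 339--348, 1978.

\bibitem{GW} N. Gisin and S. Wolf, ``Linking classical and quantum key
agreement: Is there `bound information'?'' in \emph{Proc. CRYPTO
2000}, pp. 482--500; arXiv:quant-ph/0005042.

\bibitem{GGK} A. Gohari, O. G\"unl\"u and G. Kramer, ``Coding for
positive rate in the source model key agreement problem,'' \emph{IEEE
Trans. Inform. Theory}, vol. 66, p. 6303, 2020; arXiv:1709.05174.

\bibitem{Hol} T. Holenstein, ``Key agreement from weak bit
agreement,'' in \emph{Proc. 37th ACM Symposium on Theory of
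Computing}, pp. 664--673, 2005.

\bibitem{HR} T. Holenstein and R. Renner, ``One-way secret-key
agreement and applications to circuit polarization and immunization of
public-key encryption,'' in \emph{Proc. CRYPTO 2005}.

\bibitem{JM} N. S. Jones and Ll. Masanes, ``Key distillation and the
secret-bit fraction,'' \emph{IEEE Trans. Inform. Theory}, vol. 54, pp.
680--691, 2008; arXiv:cs/0605115.

\bibitem{MW} Ll. Masanes and A. Winter, ``A non-distillability
criterion for secret correlations,'' \emph{Quantum Inf. Comput.}, vol.
10, p. 152, 2010; arXiv:0804.4523.

\bibitem{Maurer} U. M. Maurer, ``Secret key agreement by public
discussion from common information,'' \emph{IEEE Trans. Inform.
Theory}, vol. 39, pp. 733--742, 1993.

\bibitem{OW} L. H. Ozarow and A. D. Wyner, ``Wire-tap channel II,''
\emph{AT\&T Bell Lab. Tech. J.}, vol. 63, pp. 2135--2157, 1984.

\bibitem{PGR} J. Pauwels, N. Gisin and R. Renner, ``Bipartite bound
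information exists,'' arXiv:2607.25838, 2026.

\bibitem{Seneta} E. Seneta, \emph{Non-negative Matrices and Markov
Chains}, 2nd ed., Springer, New York, 1981.

\bibitem{Shannon} C. E. Shannon, ``Communication theory of secrecy
systems,'' \emph{Bell Syst. Tech. J.}, vol. 28, pp. 656--715, 1949.

\bibitem{Wyner74} A. D. Wyner, ``Recent results in the Shannon
theory,'' \emph{IEEE Trans. Inform. Theory}, vol. 20, pp. 2--10, 1974.

\bibitem{Wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell
Syst. Tech. J.}, vol. 54, pp. 1355--1387, 1975.

\end{thebibliography}

\appendix[Proof of Theorem 1]

Choose filtrations with $\lambda[Q]>\frac12$. By Lemma 1,
$2s>|Q|\geq s+\epsilon$. Hence $\epsilon<s$, and (\ref{N}) holds for
all large $N$. From now on we use only $s>0$, $N\geq2$ and (\ref{N}).
Bits are added modulo two.

\vs{\it Protocol.} Alice and Bob take $n$ blocks of $N$ samples and
put $k=\lfloor ns^N/5\rfloor$. They filter every sample and announce
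the failures. Let $a_{ij},b_{ij}$ be their bits from sample $i$ of
block $j$.

\begin{enumerate}
\item Alice draws a uniform $x\in\F^n$. For each block $j$ without a
failure, she announces the $N$ bits $c_{ij}=x_j+a_{ij}$.

\item If block $j$ has no failure and the $N$ bits $c_{ij}+b_{ij}$
coincide, Bob calls their value $y_j$. Otherwise he asks Alice to
announce $x_j$, and sets $y_j=x_j$.

\item Alice announces a uniformly random $3k\times n$ binary matrix
$M$. Let $M_1$ consist of its first $2k$ rows and $M_2$ of its last
$k$. She announces $M_1x$, and keeps $M_2x$ as her key.

\item Put $z=x+y$ and $p(v)=\Pr(z=v)$, and let
$L=\{v:p(v)\geq2^{-k}\}$. Bob computes $M_1z=M_1x+M_1y$. If exactly
one $v\in L$ has $M_1v=M_1z$, his key is $M_2(y+v)$. Otherwise it is
zero.
\end{enumerate}

\vs{\em Proof:} For the analysis only, mark each filtered sample of
the form $(a,a,e)$ with probability $m(e)/Q(a,a,e)$, independently.
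For either value of $a$, the outcome `$(a,a,e)$ and marked' has
probability $m(e)$. So a sample is marked with probability $s$, and in
that case its common bit is uniform and independent of $e$.

Let $G$ be the set of blocks in which all samples are marked. Note
that $z_j=1$ exactly when all $N$ samples of block $j$ give unequal
bits. Different blocks are independent, and
\[
 \Pr(j\in G)=s^N,\qquad \Pr(z_j=1)=\epsilon^N.
\]
The matrix $M$ is independent of $G$ and $z$. Write $M_G$ for its
submatrix with columns in $G$. There are three bad events.

\vs (i) {\em The string $z$ is not in $L$.} Outside $L$ we have
$p(v)\leq2^{-k/N}p(v)^{1-1/N}$. So the probability of this event is at
most
\[
 2^{-k/N}\sum_v p(v)^{1-1/N}\leq2^{-k/N}(1+\epsilon^{N-1})^n,
\]
since the sum factors over the $n$ coordinates.

\vs (ii) {\em Some $v\in L$ other than $z$ has $M_1v=M_1z$.} Given
$z$, each $v\neq z$ does so with probability $2^{-2k}$. Since
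$|L|\leq2^k$, the probability of this event is at most $2^{-k}$.

\vs (iii) {\em The rows of $M_G$ are linearly dependent.} The sum of
a fixed nonempty set of rows of $M$ is a uniform string. Each position
independently lies in $G$ and carries a one with probability $s^N/2$.
So the sum vanishes on $G$ with probability $(1-s^N/2)^n$, and the
probability of this event is at most $8^k(1-s^N/2)^n$.

\vs Using (\ref{N}), $1+u\leq\exp(u)$ and the value of $k$, the three
bounds add up to at most
\begin{multline*}
 \delta=2\exp\Big[-\frac{ns^N}{N}\Big(\frac{\ln2}{5}-\frac18\Big)\Big]
 +2^{-k}\\
 +\exp\Big[-3ns^N\Big(\frac16-\frac{\ln2}{5}\Big)\Big].
\end{multline*}
This is exponentially small in $n$, because
$\frac18<\frac{\ln2}{5}<\frac16$. It remains to show that the key is
perfect when no bad event occurs.

\vs Excluding (i) and (ii) makes Bob find $v=z$, so both keys equal
$M_2x$.

For secrecy, let $W$ consist of the marks, Eve's letters, the
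filtering outcomes of all unmarked samples, all the $c_{ij}$, the bits
$x_j$ with $j\notin G$, and $M$. A marked sample has
$a_{ij}+b_{ij}=0$, so $W$ determines all failures and all sums
$a_{ij}+b_{ij}$. It therefore determines $z$ and Bob's requests, none
of which concerns a block in $G$. Consequently $W$ decides whether a
bad event occurs, and Eve's view is a function of $(W,M_1x)$.

Given $W$, the string $x_G=(x_j)_{j\in G}$ is uniform. Indeed, the
blocks are independent of each other and of $M$. In a block of $G$,
the bit $x_j$ enters $W$ only through the $c_{ij}$, whose pads
$a_{ij}$ are jointly uniform and independent of $x_j$ and of Eve's
letters.

Now fix any value of $W$ for which no bad event occurs. Then $Mx$ is
$M_Gx_G$ plus a constant, and $M_G$ maps onto $\F^{3k}$ because (iii)
is excluded. Hence $(M_1x,M_2x)$ is uniform on $\F^{3k}$. So,
conditioned on there being no bad event, $M_2x$ is uniform and
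independent of $(W,M_1x)$, and thus of Eve's view.

The protocol yields a $k$-bit key with defect $\delta$ from $Nn$
samples, and $k/(Nn)\to s^N/(5N)$. \hfill$\blacksquare$

\end{document}
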